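# Ignorance as Collateral: A Square-Root Law for Collusion in Finite-Horizon Pricing Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Firms that know their demand cannot collude over a finite selling season when the one-period game has a unique equilibrium. This paper determines when ignorance of demand changes that conclusion. The setting is a symmetric oligopoly with linear demand, Gaussian noise, an interval of prices, public sales, public randomization, and a log-concave common prior.

Suppose first that only the substitutability of the products is unknown. If the diversion ratio is known to be at most one half, competition is the unique subgame perfect equilibrium for every horizon $T$. Otherwise, some equilibrium has monopoly prices in all but a bounded number of periods. In that case, give the firms public data with Fisher information $\lambda\sqrt{\kappa T}/\sigma$ and an estimate in the prior's range, where $\kappa$ is explicit and $\sigma$ is the noise level. The largest share of the monopoly rent attainable in equilibrium then converges to $(1-\lambda^2)^+$.

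Suppose next that market demand is also unknown, independently of substitutability, and that the diversion ratio can exceed one half whatever the market demand. Then exact equilibria attain the full-information monopoly profit per period in the limit. With sufficiently precise initial data on substitutability, the firms earn the profit of a merged Bayesian monopolist up to an additive constant.

**Keywords:** Revenue management, dynamic pricing, learning, collusion, finitely repeated games

## 1 Introduction

A firm that launches a product gives up some current revenue in order to learn its demand curve. For a monopolist the terms of this exchange are well understood: over $T$ periods it should collect information of order $\sqrt T$. In an oligopoly, what one firm learns from a price experiment may also reach its rivals and change how they compete. Can the firms profit from leaving part of their demand unknown, and how much ignorance do they need?

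Stern and Birge [2018] study this question in two models. With linear demand and a restricted class of pricing rules, firms learn efficiently and approach the competitive equilibrium. With unrestricted strategies, but only two prices and two states, firms can refuse to learn and so collude over a finite horizon. In that second model, one experiment reveals the state completely. The authors ask for general conditions under which such behavior does or does not occur.

We answer this question for symmetric linear demand with public sales. Prices are continuous, sales are noisy, and strategies are unrestricted. The one-period game has a unique equilibrium at every belief, and no firm has private information.

In our first model, firms know market demand but not how readily customers switch between products. They learn about switching only when their prices differ. The possibility of collusion depends on the *diversion ratio*, the fraction of the sales lost by a firm that raises its price which goes to its rivals. If this ratio is surely at most one half, backward induction selects competition for every horizon. If it can exceed one half, however improbably, the firms can charge the monopoly price in all but a bounded number of periods (Theorem 4.10).

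We also find how long the final phase must be. With public information $n$ about substitutability, every equilibrium is competitive in the last $\sigma^2n^2/\kappa$ periods. For large $n$, and an estimate in the prior's range, some equilibrium is fully collusive until almost exactly that date (Theorem 4.9). The amount of information that eliminates collusion is therefore of order $\sqrt T$, the same order that a monopolist needs for efficient learning.

The mechanism differs from that of Stern and Birge, where the threat of harmful information holds prices in place. In our model, collusion is impossible when information always lowers competitive profits. It requires information that is *valuable* at some beliefs. Near the end of the season, the firms can then either experiment together or fail to do so, and both are equilibria. The difference between the two backs their earlier promises. Experimenting early would use up this collateral.

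In our second model, market demand is unknown as well, independently of substitutability, and the diversion ratio can exceed one half for every market demand. The firms can then price almost as profitably as a merged monopolist. With sufficiently precise initial data on substitutability, their shortfall is bounded in $T$, as is the expected information they collect about substitutability (Theorem 5.1). Our uniqueness results concern the first model only.

## 2 Literature Review

This paper builds on the literature on pricing with demand learning. Broder and Rusmevichientong [2012], den Boer and Zwart [2014], and Keskin and Zeevi [2014] identify the $\sqrt T$ scale for a monopolist. Under competition, Cooper et al. [2015] and Wu and Zeevi [2026] ask whether firms that omit rivals' prices from their regressions reach supracompetitive prices. Those papers study specified learning rules. Our firms have the correct model and optimize after every history.

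The closest economic models are those of Aghion et al. [1993], Harrington [1995], and Keller and Rady [2003], in which duopolists learn about substitutability from price differences. Our first model is a version of theirs. Harrington shows that firms seek information when products are close substitutes and avoid it when they are highly differentiated. Keller and Rady study mixed and correlated Markov equilibria in continuous time. We use these ideas about the value of information to study a different object, the best subgame perfect equilibrium of a long finite season.

The paper also relates to cooperation over finite horizons. Benoît and Krishna [1985] use multiple stage equilibria as terminal rewards, and we borrow that idea. Marlats [2015] extends it to stochastic games under a hypothesis that long games have suitably different equilibrium payoffs. Here the main task is to determine when such payoffs exist. Kreps et al. [1982] obtain cooperation from private information about players' types. Wiseman [2005] proves a folk theorem with unknown payoff distributions for an infinite horizon. Also for infinite horizons, Sugaya and Wolitzky [2018] and Miklós-Thal and Tucker [2019] show that better information can hinder collusion.

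Several of our tools are standard. We use recursive payoff sets [Abreu et al., 1990], the compactness arguments of Simon and Zame [1990] and Harris et al. [1995], potentials [Monderer and Shapley, 1996], and a uniqueness argument in the style of Rosen [1965]. One step is an infection argument across beliefs, in the spirit of Rubinstein [1989].

## 3 Setup and Notation

There are $N\ge2$ firms and $T$ periods. In each period, the firms observe a public uniform random variable and simultaneously choose prices from a compact interval $P\subset(0,\infty)$. For a price vector $p$, let

$$\bar p=\frac1N\sum_i p_i,\qquad Q=Q(p)=\sum_i(p_i-\bar p)^2 .$$

Firm $i$ sells

$$d_i=a-b\bar p-s(p_i-\bar p)+\sigma\xi_i ,$$

where the $\xi_i$ are standard normal and independent across firms and periods. This is the general symmetric linear demand system. We call $(a,b)$ *market demand* and $s$ *substitutability*.

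Prices and sales are public, and each firm maximizes its expected total revenue. An *equilibrium* is a subgame perfect equilibrium in Borel behavior strategies, with beliefs given by Bayes' rule.

The parameter $\theta=(a,b,s)$ lies in $\Theta=A\times S$. Here $A\subset(0,\infty)^2$ is compact and convex, $S=[s_0,s_1]$ with $s_0<s_1$, and $b<s_0$ throughout $A$. Define

$$\beta=\frac{b+(N-1)s}{N},\quad B=\frac{s+\beta}{2},\quad p^*=\frac{a}{b+\beta},\quad v=\frac{a^2\beta}{(b+\beta)^2},\quad p^M=\frac a{2b},\quad \pi=\frac{a^2}{4b}.$$

Thus $\beta$ is the own-price slope, and $b<\beta<B<s$. The diversion ratio is $(\beta-b)/\beta$. The pair $(p^*,v)$ gives the competitive price and profit, and $(p^M,\pi)$ gives the monopoly price and profit per firm.

We assume that $p^*$ and $p^M$ are interior to $P$ for every $\theta\in\Theta$. Fix $Q_0>0$ so that, for every $\theta$, all vectors with mean $p^*$ and $Q\le Q_0$ lie in $P^N$. Also fix $\rho\in(0,1)$ with $(1+\rho)B\le s$ on $\Theta$.

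Let $u_i$ be firm $i$'s expected one-period revenue and $\bar u$ the average over firms. Direct calculation gives

$$\bar u=\bar p(a-b\bar p)-\frac{sQ}{N},\qquad \frac{\partial u_i}{\partial p_i}=\frac{\partial\Psi}{\partial p_i},\qquad \Psi:=-\frac N2(b+\beta)(\bar p-p^*)^2-BQ. \tag{3.1}$$

Demand is linear in $\theta$, so these formulas hold at any belief when evaluated at its mean. We use that convention throughout.

The prior is $\nu_0\otimes\mu_0$. The law $\nu_0$ of $(a,b)$ is log-concave, possibly a point mass. The law $\mu_0$ of $s$ has a log-concave density with support $S$. Public data on $s$ with Fisher information $n$ and least-squares estimate $y$ turn $\mu_0$ into

$$\mu_{y,n}(ds)\propto e^{-n(s-y)^2/2}\mu_0(ds).$$

In each period, average sales give a signal about $(a,b)$ whose law depends on prices only through $\bar p$. Relative sales give an independent $\mathcal N(s,1/q)$ signal with information $q=Q/\sigma^2$, and no signal if $Q=0$. Beliefs therefore remain products $x=\nu\otimes\mu$.

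The space $X$ of all product beliefs on $A\times S$ is compact in the weak topology. Write $\mathbb E_p\varphi$ for the expectation of $\varphi$ at next period's belief, given $x$ and $p$. Bayes' rule is continuous. Hence $\mathbb E_p\varphi$ is jointly lower (upper) semicontinuous in $(x,p)$ whenever $\varphi$ is bounded and lower (upper) semicontinuous.

Let $\mathcal M_n$ be the set of probability measures on $S$ proportional to $e^{-ns^2/2}$ times a log-concave measure, including point masses. It is compact, is preserved by updating, and contains $\mu_{y,n'}$ for all $y\in\mathbb R$ and $n'\ge n$. We use the following consequence of Brascamp and Lieb [1976]: a log-concave measure weighted by a Gaussian factor with positive definite precision matrix $\mathcal J$ has covariance at most $\mathcal J^{-1}$. In particular, every $\mu\in\mathcal M_n$ has variance at most $1/n$.

Positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $y$, the horizon, or the point $(a,b)\in A$.

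## 4 Model 1: Known market demand and unknown substitutability

In this section $\nu_0$ is a point mass at $(a,b)$. We identify a belief with its marginal $\mu$, write $m$ for its mean, and regard $v$ as a function of $s$. The theorems need only $A=\{(a,b)\}$. We keep the lemmas and propositions uniform over a general $A$ for use in Section 5.

### 4.1 Measuring the Value of Information

Differentiation gives

$$v''(s)=\Big(\frac{N-1}{N}\Big)^2\,\frac{2a^2(\beta-2b)}{(b+\beta)^4}.$$

Define

$$\kappa=\max_{s\in S}\frac{v''(s)}{2B(s)},\qquad T^*=T^*(n)=\begin{cases}\sigma^2n^2/\kappa,&\kappa>0,\\ \infty,&\kappa\le0.\end{cases} \tag{4.1}$$

Thus $\kappa>0$ exactly when the diversion ratio exceeds one half at $s_1$. We take $n>0$ when $\kappa>0$ and allow $n=0$ otherwise.

Let $m_q$ and $V_q$ be the posterior mean and variance after a signal with information $q$. The effect of dispersion $Q$ on future competitive profit per period is

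$$\Phi(Q)=\mathbb E\,v(m_{Q/\sigma^2})-v(m).$$

**Lemma 4.1.** If $\mu\in\mathcal M_n$, then $\Phi$ is continuously differentiable and, with $q=Q/\sigma^2$,

$$\Phi'(Q)=\frac1{2\sigma^2}\mathbb E\big[v''(m_q)V_q^2\big]\le\frac{B(m)}{T^*}.$$

*Proof.* The signal is equivalent to observing $rs+Z_r$ for $r\le q$, where $Z$ is a Brownian motion. The filtering equation is $dm_r=V_r\,d\hat Z_r$, with $\hat Z$ a Brownian motion in the observation filtration [Liptser and Shiryaev, 2001]. Itô's formula gives the identity, and bounded convergence gives continuity.

If $\kappa\le0$, then $\Phi'\le0$. Otherwise $v''(m_q)V_q^2\le2\kappa B(m_q)/n^2$. Since $B$ is affine and $m_q$ is a martingale, $\mathbb EB(m_q)=B(m)$. □

Suppose the firms expect competitive play in $k$ further periods. Up to a constant, they now face the one-shot game $G_k$ with payoffs $u_i+k\Phi(Q)$.

**Lemma 4.2.** Let $\mu\in\mathcal M_n$ and $k\le(1+\rho)T^*$.

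i. If all firms charge $p^*+\eta$, a deviation of size $\Delta$ raises the deviator's payoff in $G_k$ by at most $-(b+\beta)\eta\Delta-b\Delta^2/N$.

ii. Charging $p^*$ is the only equilibrium of $G_k$ in which all firms use the same mixed price.

iii. If $k<T^*$, it is the only equilibrium of $G_k$.

*Proof.* By Lemma 4.1, $k\Phi'\le(1+\rho)B\le m$. The deviation changes $u_i$ by $-(b+\beta)\eta\Delta-\beta\Delta^2$ and creates dispersion $Q=(N-1)\Delta^2/N$. Since $mQ=(\beta-b/N)\Delta^2$, part (i) follows. Taking $\eta=0$ shows that $p^*$ is an equilibrium.

In any mixed equilibrium, moving a price toward $p^*$ cannot help. Hence

$$\mathbb E\sum_i(p_i-p^*)\,\partial_i\big(u_i+k\Phi(Q)\big)\ge0 .$$

By (3.1), this says

$$N(b+\beta)\,\mathbb E(\bar p-p^*)^2+2\,\mathbb E\big[(B-k\Phi'(Q))Q\big]\le0. \tag{4.2}$$

If $k<T^*$, then $B-k\Phi'>0$. So $\bar p=p^*$ and $Q=0$ almost surely, which proves (iii).

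For (ii), let the prices be independent and identically distributed with mean $p^*+\eta$ and variance $\tau^2$. The left side of (4.2) is at least

$$(b+\beta)(N\eta^2+\tau^2)-2(m-B)(N-1)\tau^2=N(b+\beta)\eta^2+2b\tau^2 .$$

Therefore $\eta=\tau=0$. □

**Theorem 4.3.** Consider any history at which the belief lies in $\mathcal M_n$ and at most $T^*(n)$ periods remain. The continuation game has a unique equilibrium. In it, every firm charges $p^*$ at the current belief after every history.

*Proof.* We use induction on the number of remaining periods. Under the stated play, prices are equal and beliefs do not move, so $k$ periods are worth $kv(m)$ to each firm. With $k+1\le T^*$ periods left, the continuation payoff after $p$ is therefore $kv(m)+k\Phi(Q)$. Lemma 4.2(iii) applies after every realization of the public random variable. □

### 4.2 Equilibrium Payoffs at General Beliefs

Beyond $T^*$, continuation payoffs need not be unique or continuous. This subsection develops bounds that do not require either property. They hold on all of $X$.

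For a bounded Borel function $w$ on $P^N$, let $G(x,w)$ be the one-shot game with payoffs $u_i+w$. The *value* of a mixed equilibrium is the average of the firms' payoffs. Set $L_0=H_0=0$. Let $L_{k+1}(x)$ and $H_{k+1}(x)$ be the infimum and supremum of equilibrium values over all games $G(x,w)$ with

$$\mathbb E_pL_k\le w(p)\le\mathbb E_pH_k\qquad\text{for all }p .$$

**Lemma 4.4.** For every $k$:

i. $L_k\le H_k$, both are bounded in absolute value by $Ck$, $L_k$ is lower semicontinuous, and $H_k$ is upper semicontinuous.

ii. Every number in $[L_k(x),H_k(x)]$ is the common payoff of the firms in an equilibrium of the $k$-period game. This equilibrium can be chosen Borel in $x$ and the number.

iii. Let $f$ and $g$ be symmetric functions of $p$, respectively lower and upper semicontinuous, with $\mathbb E_pL_k\le f\le g\le\mathbb E_pH_k$. For some $w$ between $f$ and $g$, the game $G(x,w)$ has an equilibrium in which all firms use the same mixed price.

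*Proof.* Assume (i) and (ii) for $k$. We prove (iii) for $k$, and then (i) and (ii) for $k+1$.

Call a joint law of $(p,\zeta)$ *admissible* if the prices are independent, $f(p)\le\zeta\le g(p)$ almost surely, and the numbers $U_i=\mathbb E[u_i(p)+\zeta]$ satisfy

$$\mathbb E[u_i(p)+\zeta\mid p_i]=U_i\ \text{ a.s.},\qquad \mathbb E[(u_i+f)(z,p_{-i})]\le U_i\ \text{ for all }z\in P. \tag{4.3}$$

An equilibrium of $G(x,w)$ with $f\le w\le g$ gives an admissible law with $\zeta=w(p)$.

Conversely, take an admissible law and a version $\tilde w$ of $\mathbb E[\zeta\mid p]$ lying between $f$ and $g$. The set $D_i$ of prices $z$ with $\mathbb E[(u_i+\tilde w)(z,p_{-i})]\ne U_i$ has probability zero. Put $w=f$ when some $p_i\in D_i$, and $w=\tilde w$ otherwise. Prices outside $D_i$ then earn $U_i$, and prices in $D_i$ earn at most $U_i$. We have an equilibrium with the same payoffs.

Weak limits preserve admissibility. Indeed, independence is preserved and the set $\{f\le\zeta\le g\}$ is closed. The equality in (4.3) can be tested against continuous functions of $p_i$. The left side of the inequality is lower semicontinuous in $z$ and the law.

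To prove (iii), restrict $G(x,f)$ to finer and finer finite grids, take symmetric equilibria [Nash, 1951], and pass to a weak limit. Approximating $z$ by grid points gives the inequality in (4.3).

Now take $f=\mathbb E_pL_k$ and $g=\mathbb E_pH_k$. These functions are jointly semicontinuous in $(x,p)$, so the pairs consisting of a belief and an admissible law form a compact set. Its sections are nonempty by (iii). This proves (i) and shows that both extremes are attained.

The Kuratowski–Ryll-Nardzewski selection theorem gives Borel choices of the two extremal laws. The corresponding functions $w$ can be chosen jointly Borel in $(x,p)$. Use the public random variable to choose between the two laws and to permute the firms uniformly. After prices $p$ and next belief $x'$, continue with the equilibrium paying $\lambda H_k(x')+(1-\lambda)L_k(x')$. Here $\lambda=\lambda(x,p)$ is chosen to make the expected continuation payoff equal to $w(p)$. The one-shot deviation principle gives (ii). □

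Let $\ell_k$ be the upper semicontinuous envelope of $L_k$ on $X$, and let $h_k$ be the lower semicontinuous envelope of $H_k$. Then $L_k\le\ell_k$ and $h_k\le H_k$. Bounds on these envelopes survive small changes in beliefs, which Section 5 will need.

**Lemma 4.5.** There is a constant $C_0$ such that, for all $k$ and $x$:

i. $\ell_{k+1}(x)\le\max_p\{\bar u(p)+\mathbb E_p\ell_k\}$.

ii. $h_{k+1}(x)\ge\mathbb E_ph_k-C_0$ for every $p$.

iii. If $u_i(z,p_{-i})+\mathbb E_{(z,p_{-i})}\ell_k<u_i(p)+\mathbb E_ph_k$ for all $i$ and all $z\in P$, then $h_{k+1}(x)\ge\bar u(p)+\mathbb E_ph_k$.

*Proof.* By (3.1), any maximizer of $\Psi+w$ is an equilibrium of $G(x,w)$.

For (i), let $p^j$ be any maximizing sequence for $\Psi+\mathbb E_pL_k$. Along a subsequence, $p^j\to p^\circ$ and $\mathbb E_{p^j}L_k\to w^\circ$. Semicontinuity gives $\mathbb E_{p^\circ}L_k\le w^\circ\le\mathbb E_{p^\circ}H_k$. Put $w=w^\circ$ at $p^\circ$ and $w=\mathbb E_pL_k$ elsewhere. Then $p^\circ$ maximizes $\Psi+w$, so

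$$L_{k+1}(x)\le\limsup_j\{\bar u(p^j)+\mathbb E_{p^j}L_k\}. \tag{4.4}$$

The right side of (i) therefore bounds $L_{k+1}$. It is upper semicontinuous, so it also bounds $\ell_{k+1}$.

For (ii), take $w=\mathbb E_pH_k$ and a maximizer of $\Psi+w$. Since $\Psi$ and $\bar u$ are bounded, its value is at least $\max w-C_0$. Now pass to the lower envelope.

For (iii), semicontinuity and compactness of $P$ show that the strict inequalities persist near $x$. At those beliefs, use $H_k$ after $p$ and $L_k$ after every other price vector. This makes $p$ an equilibrium. Pass to the lower envelope again. □

Iterating (ii) along any fixed sequence of $t$ price vectors, with resulting belief $x_t$, gives

$$h_T(x)\ge\mathbb E\,h_{T-t}(x_t)-C_0t. \tag{4.5}$$

The sequence need not be played in equilibrium. Inequality (4.5) says only that some equilibrium does at least this well.

### 4.3 Conditions for Collusion

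Lemma 4.2 leaves a window between $T^*$ and $(1+\rho)T^*$. In this window no firm wants to experiment alone, but the firms may be able to experiment together. We first show that the competitive payoff remains available throughout the window.

**Lemma 4.6.** Let $x$ have known market demand and marginal $\mu\in\mathcal M_n$, and let $k\le(1+\rho)T^*$. Then

$$\ell_k(x)\le kv(m)\le h_k(x).$$

Moreover, for some maximizer $p^\circ$ of $\Psi+k\Phi(Q)$,

$$h_{k+1}(x)\ge kv(m)+\bar u(p^\circ)+k\Phi(Q(p^\circ)). \tag{4.6}$$

*Proof.* The first assertion is trivial for $k=0$. Assume it for $k$ and all $\mu\in\mathcal M_n$. Put $F(p)=kv(m)+k\Phi(Q(p))$, and let $x_j\to x$ be any sequence in $X$.

At $x$ we have $\mathbb E_p\ell_k\le F(p)\le\mathbb E_ph_k$. By semicontinuity and compactness, there are $\tau_j\to0$ such that, at $x_j$ and for all $p$,

$$\mathbb E_pL_k\le F(p)+\tau_j,\qquad \mathbb E_pH_k\ge F(p)-\tau_j .$$

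Hence the functions

$$f_j=\max\{\mathbb E_pL_k,\,F-\tau_j\},\qquad g_j=\min\{\mathbb E_pH_k,\,F+\tau_j\}$$

satisfy the hypotheses of Lemma 4.4(iii). For any $w_j$ between them, the payoffs of $G(x_j,w_j)$ converge uniformly to the continuous payoffs of $G(x,F)$. Weak limits of equilibria are therefore equilibria, and their values converge.

Choose equilibria in which all firms use the same mixed price. By Lemma 4.2(ii), their values tend to $(k+1)v(m)$. This proves the first assertion for $k+1$.

For (4.6), choose $x_j$ with $H_{k+1}(x_j)\to h_{k+1}(x)$. Take $w_j=g_j$, and let the firms play a maximizer of $\Psi+g_j$ at belief $x_j$. Any limit of these maximizers maximizes $\Psi+F$ at $x$. □

The next proposition is the main step. Shortly after $T^*$, some equilibrium beats competition by an amount proportional to the whole remaining horizon. This holds even when the firms are almost sure that information is harmful.

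**Proposition 4.7.** Suppose $\kappa>0$ throughout $A$. For each sufficiently small $\varepsilon>0$ there are $c>0$ and $\bar n$ with the following property. If market demand $(a,b)\in A$ is known, $n\ge\bar n$, $y\in S$, and $K=\lfloor(1+2\varepsilon)T^*(n)\rfloor$, then

$$h_K(\mu_{y,n})\ge Kv(m)+cn^2 .$$

*Proof.* Take $2\varepsilon\le\rho$. For $n'\ge n$ and $k\le K$, define the excess

$$e_k(y,n')=h_k(\mu_{y,n'})-kv(m),$$

where $m$ is the mean of $\mu_{y,n'}$. By Lemma 4.6, $e_k\ge0$ for all $y\in\mathbb R$. Put $\delta=\varepsilon/10$ and $e^\circ=Q_0\min_Ab/8$.

We show that an excess grows once it exists, that it arises at some beliefs, and that it spreads to the others.

**Claim 1.** There is $c_0>0$ such that $e_k(y,n')\ge e^\circ$ and $k<K$ imply $e_{k+1}(y,n')\ge e_k(y,n')+c_0$.

*Proof of Claim 1.* Fix $\eta>0$ so that $\eta\le p^M-p^*$ and $N(b+\beta)^2\eta^2/(4b)<e^\circ$ on $\Theta$. Let every firm charge $p^*+\eta$, which leaves the belief unchanged.

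By Lemmas 4.6 and 4.2(i), a deviation followed by $\ell_k$ earns at most

$$u_i(p)+kv(m)+\frac{N(b+\beta)^2\eta^2}{4b}.$$

This is strictly less than $u_i(p)+h_k$, so Lemma 4.5(iii) applies. The excess rises by at least

$$\bar u(p)-v(m)=b\eta\,[\,2(p^M-p^*)-\eta\,]\ge b\eta^2. \qquad\dagger$$

**Claim 2.** Let $k_0=\lfloor(1+\varepsilon)T^*\rfloor$. There is an interval $Y_0\subset S$, of length bounded below independently of $n$ and $(a,b)$, such that for large $n$,

$$e_{k_0+1}(y,n')\ge e^\circ\qquad\text{for }y\in Y_0,\ \ n\le n'\le(1+\delta)n .$$

*Proof of Claim 2.* By uniform continuity, choose $Y_0$ of fixed length, bounded away from the endpoints of $S$, on which $v''/(2B)\ge(1-\delta)\kappa$.

The density of $\mu_0$ is bounded, and it is positive and continuous inside $S$. By Laplace's method, the mean of $\mu_{y,n'}$ is $y+o(1)$ and its variance is $(1+o(1))/n'$, uniformly for $y$ in compact subsets of the interior.

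A further signal with information $q$ changes $n'$ to $n'+q$ and changes $y$ to

$$y'=y+\frac{\sqrt q}{n'+q}\big(Z+\sqrt q\,(s-y)\big), \tag{4.7}$$

where $Z$ is standard normal and independent of $s$. For bounded $q$, the change in $y$ tends to zero in probability. Also $n'V_q\le1$. Lemma 4.1 therefore gives, uniformly over the stated range,

$$k_0\Phi(Q_0)=(1+\varepsilon)\Big(\frac n{n'}\Big)^2\frac{v''(y)}{2\kappa}\,Q_0+o(1)\ge\Big(1+\frac\varepsilon2\Big)BQ_0 .$$

The last step uses $(1+\varepsilon)(1-\delta)(1+\delta)^{-2}>1+\varepsilon/2$.

Let $p^\circ$ be the maximizer in (4.6) for $k=k_0$, and let $Q^\circ$ be its dispersion. Compare it with a vector of mean $p^*$ and dispersion $Q_0$. Since $k_0\Phi'\le(1+\varepsilon)B$,

$$\frac\varepsilon2BQ_0\le\Psi(p^\circ)+k_0\Phi(Q^\circ)\le-\frac N2(b+\beta)(\bar p^\circ-p^*)^2+\varepsilon BQ^\circ .$$

Thus $Q^\circ\ge Q_0/2$ and $|\bar p^\circ-p^*|\le C\sqrt\varepsilon$, with $C$ independent of $\varepsilon$. Moreover $k_0\Phi(Q^\circ)\ge-\Psi(p^\circ)$. By (4.6) and (3.1),

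$$\begin{aligned}e_{k_0+1}&\ge\bar u(p^\circ)-v(m)-\Psi(p^\circ)\\&\ge(a-2bp^*)(\bar p^\circ-p^*)+\Big(B-\frac mN\Big)Q^\circ\ \ge\ \frac{bQ_0}4-C\sqrt\varepsilon .\end{aligned}$$

Here we used $N(b+\beta)/2\ge b$ and $B-m/N\ge b/2$. For small $\varepsilon$ the last expression is at least $e^\circ$. †

**Claim 3.** For large $n$ there is $k=k_0+O(n)$ such that $e_k(y,n)\ge e^\circ$ for every $y\in S$.

*Proof of Claim 3.* Let $D=s_1-s_0$. Fix $q>0$ with $\sigma^2q\le Q_0$ and $4D\sqrt q\le\delta$. Set

$$J=\lceil2Dn/\sqrt q\,\rceil,\qquad n_j=n+(J-j)q,\qquad\lambda_j=\sqrt q/n_j\qquad(0\le j\le J).$$

For large $n$, all $n_j$ lie in $[n,(1+\delta)n]$. Let $Y_{j+1}$ be the set of points of $S$ within $\lambda_j$ of $Y_j$. Since $\lambda_j\ge\sqrt q/(2n)$, we have $Y_J=S$. For large $n$, each $Y_j$ also has length at least $4\lambda_j$.

Start from $\mu_{y,n_{j+1}}$ with $y\in Y_{j+1}$, and use a price vector of dispersion $\sigma^2q$. The new information level is $n_j$. A move of between $\lambda_j$ and $2\lambda_j$ toward the midpoint of $Y_j$ puts $y'$ in $Y_j$. In (4.7), $|\sqrt q(s-y)|\le1/2$. Such a move therefore has probability at least

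$$\mathbb P(3/2\le Z\le5/2)>1/20 .$$

For $k\le K=O(n^2)$, the identity in Lemma 4.1 gives $|k\Phi(\sigma^2q)|\le C$. Together with Lemma 4.5(ii) and $e_k\ge0$, this yields a constant $C_1$ such that, for $k<K$,

$$e_{k+1}(y,n_{j+1})\ge\frac1{20}\inf_{y'\in Y_j}e_k(y',n_j)-C_1 .$$

Put $M=20(e^\circ+C_1)$ and $r=\lceil M/c_0\rceil$. An excess of $M$ on $Y_j$ at level $n_j$ produces an excess of $e^\circ$ on $Y_{j+1}$ at level $n_{j+1}$ when the horizon grows by one period. By Claim 1, another $r$ periods raise it to $M$.

Starting from Claim 2, the excess is thus at least $M$ on $Y_j$ at level $n_j$ when $k=k_0+(j+1)(r+1)$. All these horizons are $k_0+O(n)$, and hence below $K$ for large $n$. Take $j=J$. †

Finally, apply Claim 1 until the horizon reaches $K$. This gives $e_K(y,n)\ge c_0(\varepsilon T^*-O(n))\ge cn^2$. □

Competition itself may cease to be an equilibrium beyond the window. The next bounds show that a punishment is nevertheless available at every longer horizon. For $x\in X$, define

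$$\omega(x)=\int(1+2\varepsilon)\,T^*(n;a,b)\,[\pi(a,b)-v(\theta)]\,x(d\theta).$$

This is approximately the profit lost by competing in the last $K$ periods. It is continuous and linear in $x$, so $\mathbb E_p\omega=\omega(x)$ for every $p$.

**Proposition 4.8.** Under the hypotheses of Proposition 4.7, with $\bar n$ increased if necessary, every $k\ge K$ satisfies

$$\ell_k(\mu)\le k\pi-\omega(\mu)+Cn\quad(\mu\in\mathcal M_n),\qquad h_k(\mu_{y,n})\ge k\pi-\omega(\mu_{y,n})+cn^2\quad(y\in S).$$

*Proof.* The variance bound gives

$$\Big|\int v\,d\mu-v(m)\Big|\le C/n\qquad(\mu\in\mathcal M_n). \tag{4.8}$$

Since $K=O(n^2)$, the case $k=K$ follows from Lemma 4.6 and Proposition 4.7.

The first bound extends to larger $k$ by Lemma 4.5(i), because $\bar u\le\pi$ and $\omega$ is a martingale.

For the second, let all firms charge $p^M$, which leaves the belief unchanged. A deviation gains a bounded amount now and loses at least $cn^2-Cn$ later. For large $n$, Lemma 4.5(iii) applies and adds $\pi$ to the bound. □

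To obtain explicit play, consider the following *trigger profile* at an initial belief $\mu$. All firms charge $p^M$ until $K$ periods remain, and then play the equilibrium paying $H_K(\mu)$. After a first deviation before that date, they play the equilibrium paying $L_k$ at the new belief, where $k$ is the number of periods left. By Lemma 4.4 and the one-shot deviation principle, this profile is an equilibrium whenever

$$\max_{i,p}u_i(p)+\sup_p\mathbb E_pL_k\le\pi+(k-K)\pi+H_K(\mu)\qquad\text{for all }k\ge K. \tag{4.9}$$

**Theorem 4.9 (Square-Root Law).** Suppose market demand is known and $\kappa>0$. Let the initial belief be $\mu_{y,n}$, with mean $m$, and let $T^*=\sigma^2n^2/\kappa$.

i. For all $n>0$ and $y\in\mathbb R$, every equilibrium is competitive in the last $\min\{T,\lfloor T^*\rfloor\}$ periods. If $T\le T^*$, the equilibrium is unique.

ii. For every $\varepsilon>0$, all sufficiently large $n$, every $y\in S$, and every $T>(1+\varepsilon)T^*$, some equilibrium has all firms charging $p^M$ until at most $(1+\varepsilon)T^*$ periods remain.

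iii. As $n\to\infty$, uniformly in $T$ and $y\in S$, the supremum over equilibria of expected total profit per firm is

$$Tv(m)+(T-T^*)^+\,[\pi-v(m)]+o(n^2).$$

*Proof.* Part (i) is Theorem 4.3. Proposition 4.8 implies (4.9) for large $n$, which proves (ii) after renaming $\varepsilon$.

For the upper bound in (iii), each period yields at most $\pi$ per firm. By (i) and (4.8), each of the last $\min\{T,\lfloor T^*\rfloor\}$ periods yields at most $v(m)+C/n$ in expectation.

For the lower bound, Lemma 4.6 gives an equilibrium paying at least $Tv(m)$ when $T\le K$. When $T>K$, the trigger profile pays at least $(T-K)\pi+Kv(m)$. The upper and lower bounds differ by $O(\varepsilon n^2+n)$, and $\varepsilon$ is arbitrary. □

We can now remove the requirement that the firms begin with precise data.

**Theorem 4.10 (When Ignorance Sustains Collusion).** Suppose market demand is known and the initial belief is $\mu_0$.

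i. If the diversion ratio at $s_1$ is at most $1/2$, then for every $T$ the unique equilibrium is competitive.

ii. If it exceeds $1/2$, there is $K$ such that, for every $T>K$, some equilibrium has all firms charging $p^M$ in the first $T-K$ periods. During those periods they learn nothing about $s$.

*Proof.* Part (i) is Theorem 4.3 with $T^*=\infty$.

For (ii), we first show that $H_T(\mu_0)/T\to\pi$. Apply (4.5) to $t$ repetitions of a vector with dispersion $Q_0$. The resulting belief is $\mu_{y,n}$, where $n=tQ_0/\sigma^2$ and $y\sim\mathcal N(s,1/n)$ given $s$. For fixed large $t$, Proposition 4.8 and the bound $h_k\ge-Ck$ give

$$\liminf_{T\to\infty}h_T(\mu_0)/T\ge\pi-C\,\mathbb P(y\notin S).$$

The probability tends to zero as $t\to\infty$, because $s$ is almost surely interior to $S$. Also $H_T\le T\pi$, so the limit follows.

Next let $\gamma=\min\{\min_S(\pi-v),\,s_0Q_0/N\}>0$. We show that $L_k\le k(\pi-\gamma)$ at every belief.

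With market demand known, $\mathbb E_pL_k$ depends only on $Q$. In the maximizing sequence of (4.4), shift every vector with $Q\le Q_0$ so that its mean is $p^*$. This is feasible and does not lower $\Psi$. The shifted vectors have $\bar u\le v(m)$, and all the other vectors have $\bar u\le\pi-s_0Q_0/N$. The bound follows from (4.4) by induction.

Choose $K$ so large that $H_K(\mu_0)\ge K(\pi-\gamma/2)$ and $K\gamma/2\ge\max u_i$. Then (4.9) holds. □

### 4.4 Managerial Implications

Let $n=\lambda\sqrt{\kappa T}/\sigma$ with $\lambda>0$ and $y\in S$. By Theorem 4.9, the largest share of the monopoly rent $T[\pi-v(m)]$ attainable in equilibrium converges to

$$(1-\lambda^2)^+ .$$

A regulator who publishes information $\sqrt{\kappa T}/\sigma$ about substitutability therefore eliminates collusion in every equilibrium, whatever the data show. This takes only $O(\sqrt T)$ observations at a fixed price dispersion. Half as much information leaves three quarters of the rent attainable. By Theorem 4.10, restoring competition through such a disclosure is unnecessary if the diversion ratio is known to be at most one half.

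Public sales can be dispensed with in one natural case. Let $N=2$, and suppose that shocks only move customers between the firms, so that $\xi_2=-\xi_1$ with variance $1/2$. Each firm can then infer its rival's sales from its own. The signal about $s$ has the same law as before, and Theorems 4.9 and 4.10 hold with private sales.

## 5 Model 2: Learning market demand while colluding

We now allow all three parameters to be unknown. The firms need to learn $(a,b)$ in order to find the monopoly price, while preserving their uncertainty about $s$.

The benchmark is a monopolist who owns all $N$ products. Its optimal profit per product satisfies $W_0=0$ and

$$W_{j+1}(\nu)=\max_p\{\bar p(a-b\bar p)+\mathbb E_pW_j\}=\max_p\{\bar u(p)+\mathbb E_pW_j\}. \tag{5.1}$$

The second equality holds because dispersion lowers $\bar u$ and reveals nothing about $(a,b)$. Both maxima are attained at equal prices.

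For every log-concave $\nu$,

$$W_T(\nu)\ge T\int\pi\,d\nu-C\sqrt T. \tag{5.2}$$

To see this, alternate between two common prices for $t\ge2$ periods. By the Brascamp–Lieb inequality, this posterior and all later ones have covariance of trace at most $C/t$. Charging $p^M$ at the posterior mean then loses at most $C/t$ per period in expectation, since $\pi$ is smooth. Take $t$ of order $\sqrt T$.

**Theorem 5.1.** Suppose the diversion ratio at $s_1$ exceeds $1/2$ for every $(a,b)\in A$.

i. For every sufficiently large $n$ there is a constant $C_n$ with the following property. For all $T$, all $y\in S$, and all log-concave $\nu_0$ on $A$, the game with prior $\nu_0\otimes\mu_{y,n}$ has an equilibrium in which each firm earns at least

$$W_T(\nu_0)-C_n .$$

In this equilibrium, regret relative to the full-information monopoly profit is $O(\sqrt T)$, and $\mathbb E\sum_{t\le T}Q(p_t)\le NC_n/s_0$.

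ii. From any prior $\nu_0\otimes\mu_0$ as in Section 3, there are equilibria in which each firm's expected profit per period converges to $\int\pi\,d\nu_0$ as $T\to\infty$.

*Proof.* Fix a small $\varepsilon$ and a large $n$ as in Proposition 4.8. Let $\bar K$ be an integer exceeding $(1+2\varepsilon)T^*(n;a,b)$ throughout $A$, and put

$$\Lambda(x)=\bar K\int\pi\,d\nu-\omega(x).$$

This function is continuous and bounded on $X$, and it is a martingale under every pricing policy.

Proposition 4.8 applies when $\nu$ is a point mass. The beliefs to which each of its bounds applies form a compact set. Since $\ell_{\bar K}$ is upper semicontinuous and $h_{\bar K}$ is lower semicontinuous, there is $\tau>0$ such that, whenever $\operatorname{tr}\operatorname{Cov}(\nu)\le\tau$,

$$\begin{aligned}\ell_{\bar K}(\nu\otimes\mu)&\le\Lambda+Cn+1&&(\mu\in\mathcal M_n),\\ h_{\bar K}(\nu\otimes\mu_{y,n})&\ge\Lambda+cn^2-1&&(y\in S).\end{aligned}$$

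Call $\nu$ *settled* if it and all its possible later posteriors have covariance of trace at most $\tau$. Updating preserves this property. We claim that, for settled $\nu$ and all $j\ge0$,

$$\begin{aligned}\ell_{\bar K+j}(\nu\otimes\mu)&\le W_j(\nu)+\Lambda+Cn+1&&(\mu\in\mathcal M_n),\\ h_{\bar K+j}(\nu\otimes\mu_{y,n})&\ge W_j(\nu)+\Lambda+cn^2-1&&(y\in S).\end{aligned} \tag{5.3}$$

The first line follows by induction from Lemma 4.5(i) and (5.1).

For the second, assume it for $j$, and let all firms charge the common price that is optimal for $W_{j+1}(\nu)$. The belief about $s$ does not move. Conforming, followed by $h_{\bar K+j}$, yields at least

$$W_{j+1}(\nu)+\Lambda+cn^2-1 .$$

Let $C_2=\max|u_i-\bar u|$, the maximum being over all firms, prices and beliefs. By (5.1) and the first line of (5.3), any deviation followed by $\ell_{\bar K+j}$ yields at most

$$C_2+W_{j+1}(\nu)+\Lambda+Cn+1 .$$

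For large $n$ this is strictly smaller. Lemma 4.5(iii) completes the induction.

There is $t_0$, depending only on $\tau$ and the primitives, such that $t_0$ periods of alternating common prices make every log-concave $\nu_0$ settled. These periods leave the belief about $s$ unchanged. For $j=T-t_0-\bar K\ge0$, inequalities (4.5) and (5.3) give

$$h_T(\nu_0\otimes\mu_{y,n})\ge\mathbb E\,W_j(\nu_{t_0})-\max|\Lambda|-C_0t_0-1 .$$

A monopolist can ignore free data, so $\mathbb E\,W_j(\nu_{t_0})\ge W_j(\nu_0)$. Also $W_j(\nu_0)\ge W_T(\nu_0)-(t_0+\bar K)\max_A\pi$. Enlarging the constant to cover shorter horizons, we obtain

$$h_T(\nu_0\otimes\mu_{y,n})\ge W_T(\nu_0)-C_n. \tag{5.4}$$

Lemma 4.4(ii) supplies the equilibrium, and (5.2) gives its regret. By (3.1) and (5.1), average profit under any strategy profile is at most

$$W_T(\nu_0)-\frac{s_0}N\,\mathbb E\sum_tQ(p_t).$$

This gives the bound on dispersion and completes (i).

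For (ii), apply (4.5) to $t$ repetitions of a vector with dispersion $Q_0$. The resulting belief is $\nu_t\otimes\mu_{y,n}$, with $\nu_t$ log-concave and $n=tQ_0/\sigma^2$. For fixed large $t$, use (5.4) and (5.2) when $y\in S$, and use $h_k\ge-Ck$ otherwise. Since $\mathbb E\int\pi\,d\nu_t=\int\pi\,d\nu_0$,

$$\liminf_{T\to\infty}h_T(\nu_0\otimes\mu_0)/T\ge\int\pi\,d\nu_0-C\,\mathbb P(y\notin S).$$

Let $t\to\infty$. No strategy profile earns more than $\int\pi\,d\nu_0$ per firm and period, so the limit follows. □

Because the information about $s$ in each period is $Q/\sigma^2$, part (i) describes firms that are selectively ignorant. They achieve a monopolist's $O(\sqrt T)$ regret, while the total expected information they gather about substitutability stays bounded however long the season lasts.

## 6 Conclusion

This paper characterizes when uncertainty about substitutability permits finite-horizon collusion in a symmetric linear oligopoly with public sales. With known market demand, collusion is possible in long seasons exactly when the diversion ratio can exceed one half. The sharp amount of public information that prevents it is $\sqrt{\kappa T}/\sigma$. Under the hypotheses of Theorem 5.1, collusion also survives the need to learn market demand.

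The collusion results establish that collusive equilibria exist, and do not say that firms will select them. Our proofs use symmetry, linear demand, and independent priors on market demand and substitutability. We have not proved a uniqueness threshold when market demand is unknown. Privately observed sales, apart from the case in Section 4.4, also remain open, since prices can then signal what a firm has learned.
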